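# AN EXACT TEST FOR GLOBAL CONVERGENCE OF THE NEWTON-RAPHSON DYNAMIC ROBBINS-MONRO PROCEDURE WITH NARROW DIFFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M:R^k\to R^k$ have bounded derivatives and a norm comparable to the distance from its root, and let the root move under a trend that is asymptotically a translation. The Newton-Raphson dynamic Robbins-Monro procedure descends $\|M\|^2$ by means of a finite difference Jacobian. Its known convergence theorem excludes stationary points other than the root. We ask what happens when the differences are so narrow that the error of the Jacobian never dies out.

Take gains $a_n=an^{-\beta}$, $0<\beta\le1$, and widths $cn^{-\beta/2}$. Let the errors have all moments, those in the differences being isotropic with variance $\sigma^2$, and put $p=2-k+4c^2/(a\sigma^2)$. Let $\omega_n$, assumed to decrease regularly, be the standard error of the observation of $M$ plus the bound on the drift divided by $a_n$. For $p>0$, the root is followed almost surely under every such drift if and only if $\sum a_n\omega_n^p<\infty$. This test does not involve $M$, and $\|M\|^2$ may have infinitely many local minima of unbounded depth. For $\beta<1$ we show that $p>0$ is necessary and find the exact almost sure rate. If $p>0$, the drift is negligible and the standard error tends slowly to zero, the normalized error has a Student limit law.

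## 1. INTRODUCTION

In the dynamic problem of Dupač [2] and Uosaki [14], the regression function at time $n$ is $M(x-\theta_n)$, where $M(0)=0$. The root obeys $\theta_{n+1}=g_n(\theta_n)+v_n$, with $g_n$ known and $v_n$ unknown. The classical procedures need $\langle z,M(z)\rangle>0$ for $z\ne0$. Sorour [13], following Ruppert [12], avoids that condition with the recursion

$$X_{n+1}=X_n^*-a_nF_n^tY_n,\qquad X_n^*=g_n(X_n).\tag{1.1}$$

Here $a_n=a/n$, $Y_n$ is an observation at $X_n^*$, and $F_n$ estimates the Jacobian $D$ from differences of width $c_n$. Among his hypotheses are

$$\inf\{\|D^t(z)M(z)\|:\ \varepsilon<\|M(z)\|\le\varepsilon^{-1}\}>0\quad\text{for all }\varepsilon>0,\tag{1.2}$$

$$\sum a_n^2c_n^{-2}<\infty .\tag{1.3}$$

The first excludes false minima of $\|M\|$, and the second makes the error of $F_n$ harmless. Our question is whether (1.2) can be removed by giving up (1.3), and exactly when.

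The error of $F_n$ enters (1.1) multiplied by $Y_n$. It therefore contributes a variance proportional to $\|M\|^2+\tau_n^2$, where $\tau_n$ is the standard error of $Y_n$. When $c_n^2$ is proportional to $a_n$, the recursion resembles a diffusion with stationary density proportional to

$$(\|M(z)\|^2+\tau_n^2)^{-(p+k)/2}.\tag{1.4}$$

Thus it explores the logarithm of the residual at a fixed temperature. On this scale the root is a well of depth $\log(1/\tau_n)$, while the false wells have bounded depth if $\|M(z)\|$ is comparable to $\|z\|$. Theorem 4.1 turns this picture into a necessary and sufficient condition. The recursion is unchanged, with no added noise, restart or truncation. The observation $Y_n$ must become more precise with time, but for Gaussian errors, $a_n=a/n$, $p>0$ and small drift, the mean of $(\log n)^\mu$ observations suffices as soon as $\mu>2/p$.

Two lines of earlier work are close. Gelfand and Mitter [5] reach global minima by adding slowly cooled noise to a stochastic approximation. Maryak and Chin [9], and recently [17], let the error of a difference gradient do the same work. These results give convergence in probability or in law, under logarithmic cooling with a constant that depends on the objective.

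The second line concerns noise proportional to the objective. The logarithmic landscape appears in Mori et al. [10]. Wojtowytsch [16] studied the corresponding diffusion, its power-law density and its critical noise level, using inequalities of Hardy type. He also proved almost sure convergence in discrete time when the noise vanishes at the minimizers and a Łojasiewicz inequality holds at low and at high levels [15]. Engquist, Ren and Yang [3] inject state-dependent noise, and Huynh and Engquist [6] obtain almost sure convergence in this way on a bounded domain. Power tails caused by multiplicative noise go back to Kesten [7].

In the present paper the noise need not vanish at the root, the root moves, and the state space is all of $R^k$ with no descent condition even at infinity. I know of no earlier exact test in this setting.

## 2. NOTATIONS AND ASSUMPTIONS

**2.1 :** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\Delta$ for the Laplacian. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are nonrandom and independent of $n$.

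A positive sequence $x_n$ is *regular* if it is eventually nonincreasing and $x_{n+1}/x_n=1-O(1/n)$. It is then bounded above, and bounded below by a multiple of a power of $1/n$.

**2.2 :** Let $M$ be continuously differentiable with Jacobian $D$, and put $f=\frac12\|M\|^2$. Assume that for some $\ell,L>0$:

i) $M(0)=0$ and $\|M(z)\|\ge\ell\|z\|$ for all $z$;

ii) $\|D\|\le L$, and both $D$ and $\nabla f=D^tM$ have Lipschitz constant at most $L$.

Condition (1.2) is not assumed. An example is $M(z)=(2+\sin\log(1+\|z\|^2))Qz$ with $Q$ orthogonal. Here $f$ has local minima on infinitely many spheres, and their depths are unbounded.

For $r>0$ put $M_r(z)=M(rz)/r$ and $f_r=\frac12\|M_r\|^2$.

**2.3 :** The initial root $\theta_1$ is nonrandom, and $\theta_{n+1}=g_n(\theta_n)+v_n$. The drift may be random, with $\|v_n\|\le\delta_n$ for given numbers $\delta_n\ge0$. With $\beta$ the exponent of the gains, assume that for some $\eta>0$

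$$\|g_n(x)-g_n(y)-(x-y)\|\le Cn^{-\beta-\eta}\|x-y\|.\tag{2.1}$$

This is a quantitative form of condition (2.5) of [13]. For $\beta<1$ it admits Dupač's trend $g_n(x)=(1+1/n)x$.

## 3. THE PROCEDURE

**3.1 :** Let $X_1$ be any fixed point of $R^k$, and define $X_n$ by (1.1) with

$$a_n=an^{-\beta},\qquad c_n=cn^{-\beta/2},\qquad a,c>0,\quad 0<\beta\le1.$$

Put $Z_n=X_n-\theta_n$ and $\tilde Z_n=X_n^*-\theta_{n+1}$. The observations are

$$Y_n=M(\tilde Z_n)+\xi_n,\qquad F_n=\bar F_n+\frac{\sigma}{\sqrt2\,c_n}G_n,$$

where $\sigma>0$ and the $i$th column of $\bar F_n$ is $[M(\tilde Z_n+c_ne_i)-M(\tilde Z_n-c_ne_i)]/2c_n$.

**3.2 :** Let $\mathcal F_n$ be the past before these observations, including $X_n$ and $\theta_{n+1}$, and let $E_n$ be the conditional expectation. Given $\mathcal F_n$, assume that $\xi_n$ and $G_n$ are independent and centred, and that the entries of $G_n$ are uncorrelated with variance one. Assume also, for nonrandom $\tau_n\ge0$ and every $m\geq1$,

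$$E_n\|\xi_n\|^2=\tau_n^2,\qquad E_n\|\xi_n\|^m\le C_m\tau_n^m,\qquad E_n\|G_n\|^m\le C_m .$$

All this holds when single observations have independent $N(0,\sigma^2I)$ errors and $Y_n$ is the mean of $m_n$ of them. In that case $\tau_n^2=k\sigma^2/m_n$.

**3.3 :** Assume that there is a regular sequence $\omega_n$ with

$$\kappa\omega_n\le\tau_n+\delta_n/a_n\le C\omega_n .\tag{3.1}$$

Define

$$\epsilon=\frac{a\sigma^2}{4c^2},\qquad p=2-k+\frac1\epsilon .\tag{3.2}$$

In dimensions one and two, $p$ is always positive.

**3.4 :** For the negative results only, assume that either $\delta_n=O(a_n\tau_n)$, or $v_n=\delta_ne$ for a fixed unit vector $e$. The second alternative is an admissible drift for any $\delta_n$.

## 4. THE MAIN RESULTS

**Theorem 4.1 :** Assume 2.2-3.3. Let $r_n\equiv1$, or let $\beta<1$ and let $r_n$ and $\omega_n/r_n$ be regular. Put $w_n=\omega_n/r_n$.

i) If $p>0$ and $w_n\to0$, then $(X_n-\theta_n)/r_n\to0$ in probability.

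ii) If $p>0$ and $\sum a_nw_n^p<\infty$, then $(X_n-\theta_n)/r_n\to0$ almost surely.

iii) If 3.4 holds and $\sum a_nw_n^q=\infty$ for some $q>0$ with $q\ge p$, then $\limsup\|X_n-\theta_n\|/r_n=\infty$ almost surely.

For $p>0$, parts ii) and iii) form an exact test. For $p\le0$ and $\beta<1$, the series in iii) diverges for small $q$, because $w_n$ is regular.

**Proof :** Decrease $\eta$ so that $\eta\le\beta/2$, and $\eta\le1-\beta$ if $\beta<1$. Then $r_n/r_{n+1}=1+O(a_nn^{-\eta})$.

*Step 1. The increments.* Put $\zeta_n=Z_n/r_n$, $U_n=\zeta_{n+1}-\zeta_n$, $y_n=\|\zeta_n\|+w_n$, and

$$S_n(z)=\|M_{r_n}(z)\|^2+\tau_n^2/r_n^2,\qquad B_n(z)=\nabla f_{r_n}(z)+v_n/(a_nr_n).$$

We claim that

$$E_nU_n=-a_nB_n(\zeta_n)+O(a_nn^{-\eta}y_n),\tag{4.1}$$

$$E_nU_nU_n^t=2\epsilon a_nS_n(\zeta_n)I+O(a_nn^{-\eta}y_n^2),\tag{4.2}$$

$$E_n\|U_n\|^m=O(a_n^{m/2}y_n^m)\qquad(m\ge1).\tag{4.3}$$

First let $r_n\equiv1$. By (2.1), $\tilde Z_n=Z_n-v_n+O(a_nn^{-\eta}\|Z_n\|)$, and so $\tilde Z_n-Z_n=O(a_ny_n)$. By 2.2, $\bar F_n=D(\tilde Z_n)+O(c_n)$. The recursion reads

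$$Z_{n+1}=\tilde Z_n-a_n\bar F_n^tY_n-\sqrt{2\epsilon a_n}\,G_n^tY_n .$$

The vector $G_n^tY_n$ has conditional mean zero and conditional covariance $(\|M(\tilde Z_n)\|^2+\tau_n^2)I$. The remaining part of the increment is $O(a_ny_n)$ in every conditional $L^m$ norm. Since $M$ and $\nabla f$ are Lipschitz, (4.1)-(4.3) follow. For general $r_n$, use
$$U_n=(Z_{n+1}-Z_n)/r_{n+1}+(r_n/r_{n+1}-1)\zeta_n.$$

Now put $\mathcal L_nu=\epsilon S_n\Delta u-\langle B_n,\nabla u\rangle$. For a bounded $C^3$ function $u$, define

$$N_nu=\max_{1\le j\le3}\ y_n^j\sup\{\|\nabla^ju(z)\|:\ \|z-\zeta_n\|\le y_n/2\}.$$

The remainder of the second order Taylor expansion of $u(\zeta_n+U_n)$ is at most

$$CN_nu\,(\|U_n\|/y_n)^3+2\sup|u|\cdot1\{\|U_n\|>y_n/2\}.$$

By (4.3) with $m$ large, the last event has conditional probability $O(n^{-2})$. Therefore

$$E_nu(\zeta_{n+1})-u(\zeta_n)=a_n\mathcal L_nu(\zeta_n)+O(a_nn^{-\eta}N_nu)+O(n^{-2}\sup|u|).\tag{4.4}$$

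*Step 2. Two radial functions.* Let $u(z)=\phi(x)$, where $x=\|z\|$ and $\phi'(x)=x^{q-1}H(x)$. Since $\epsilon(p+k-2)=1$,

$$\mathcal L_nu(z)=x^{q-2}S_n(z)\big\{\epsilon xH'(x)+[\epsilon(q-p)+\vartheta_n(z)]H(x)\big\},\tag{4.5}$$

where $\vartheta_n(z)=1-\langle B_n(z),z\rangle/S_n(z)$. With $r=r_n$ we have

$$S_n(z)-\langle B_n(z),z\rangle=\langle M_r(z)-D(rz)z,\,M_r(z)\rangle+\tau_n^2/r^2-\langle v_n,z\rangle/(a_nr).$$

Also $\|M_r(z)-D(rz)z\|\le x\min(2L,Lrx)$, and $r_n$ is bounded. Hence, for $x\ge w_n$,

$$\ell^2x^2\le S_n(z)\le Cx^2,\qquad|\vartheta_n(z)|\le C_0\Big(\frac{x}{1+x}+\frac{w_n}{x}\Big)\tag{4.6}$$

with a fixed constant $C_0$.

Fix $q>0$ with $q\ge p$, and fix $R>0$. Choose $0<\gamma<\min(1,q)$ so small that $n^{-\eta}=o(w_n^\gamma)$. Choose $K>q$ with $\epsilon K\gamma\ge C_0+1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

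$$\phi_-(x;w)=\int_0^x\chi(s/w)\,s^{q-1}(1+s)^{-K}e^{K(w/s)^\gamma}ds,$$

$$\phi_+(x;w)=\int_0^x\chi(s/w)\,[1-\chi(s/R)]\,s^{q-1}(1+s)^{K}e^{-K(w/s)^\gamma}ds,$$

and put $u_n^\pm(z)=\phi_\pm(\|z\|;w_n)$. The function $u_n^-$ will be used only with $q=p>0$.

These functions are smooth and uniformly bounded. Differentiation under the integral gives $|\partial\phi_\pm/\partial w|\le Cw^{\gamma-1}$ for bounded $w$. As $w_n$ is eventually monotone,

$$\sum_n\sup_z|u_{n+1}^\pm(z)-u_n^\pm(z)|<\infty .\tag{4.7}$$

For $\phi_-$, and for $\phi_+$ on $x\le R$, the function $H$ satisfies

$$xH'=\pm K\Big[\frac{x}{1+x}+\gamma\Big(\frac{w_n}x\Big)^\gamma\Big]H+H_1,$$

where $H_1\ge0$ comes from $\chi'$ and vanishes for $x\ge2w_n$. By the choice of $K$, the first term dominates $\vartheta_nH$ in (4.5). Moreover $x/(1+x)+(w_n/x)^\gamma\ge\kappa w_n^\gamma$ for all $x>0$. At $z=\zeta_n$ we obtain

$$\mathcal L_nu_n^-\le-\kappa w_n^\gamma\,x\phi_-'(x;w_n),\qquad N_nu_n^-\le Cx\phi_-'(x;w_n)\qquad(x\ge2w_n),\tag{4.8}$$

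$$\mathcal L_nu_n^+\ge\kappa w_n^\gamma x^{q-\gamma},\qquad N_nu_n^+\le Cx^q\qquad(2w_n\le x\le R).\tag{4.9}$$

For $x\le2w_n$, both $|\mathcal L_nu_n^\pm|$ and $N_nu_n^\pm$ are $O(w_n^q)$. If in addition $x\le R$, then $\mathcal L_nu_n^+\ge0$.

*Step 3. Proof of* iii). Let $e$ be the vector of 3.4, or any unit vector under the first alternative. Let $\psi$ be smooth, supported in $\|z\|\le3$, and equal to $\exp(-\lambda\langle e,z\rangle)$ on $\|z\|\le2$. Put $\psi_n(z)=w_n^q\psi(z/w_n)$.

Since $\|\nabla f_r\|\le L\|M_r\|$, completing the square gives, for $\|z\|\le2w_n$,

$$\frac{\mathcal L_n\psi_n}{\psi_n}\ge\epsilon\lambda^2\frac{\tau_n^2}{\omega_n^2}+\lambda\frac{\langle v_n,e\rangle}{a_n\omega_n}-\frac{L^2}{4\epsilon}.$$

By (3.1) and 3.4, a large fixed $\lambda$ makes the right side at least $1$. Thus $\mathcal L_n\psi_n\ge\kappa w_n^q$ on this ball. Everywhere, $|\mathcal L_n\psi_n|$ and $N_n\psi_n$ are $O(w_n^q)$. The functions $\psi_n$ also satisfy (4.7).

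Put $W_n=u_n^++\nu\psi_n$ with $\nu>0$ small and fixed. Apply (4.4) and (4.9), using $n^{-\eta}=o(w_n^\gamma)$ and $w_n^\gamma x^{q-\gamma}\ge w_n^q$ for $x\ge w_n$. For all large $n$,

$$E_nW_{n+1}(\zeta_{n+1})\ge W_n(\zeta_n)+\kappa a_nw_n^q-b_n\qquad\text{on }\{\|\zeta_n\|\le R\},$$

where the $b_n$ are nonrandom and summable.

Fix a large $n_0$, and let $J$ be the first $n\ge n_0$ with $\|\zeta_n\|>R$. The $W_n$ are uniformly bounded, so summation up to $J$ gives $\sum_n a_nw_n^qP(J>n)<\infty$. Hence $J$ is almost surely finite. As $n_0$ and $R$ can be taken arbitrarily large, iii) follows.

*Step 4. The limiting diffusions.* From now on $p>0$. Let $\mathcal H$ be the set of $C^1$ functions $h$ such that $\nabla h$ is $L$-Lipschitz and $\ell^2\|z\|^2\le2h(z)\le L^2\|z\|^2$. It contains every $f_r$. It is compact for locally uniform convergence of $h$ and $\nabla h$. For $h\in\mathcal H$ and $\bar\tau\ge0$, consider

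$$dx_t=-\nabla h(x_t)\,dt+\{2\epsilon(2h(x_t)+\bar\tau^2)\}^{1/2}d\mathcal W_t,\tag{4.10}$$

where $\mathcal W$ is a Brownian motion in $R^k$. The coefficients are Lipschitz. With $s=2h+\bar\tau^2$ and $\varpi=s^{-(p+k)/2}$, the generator is $\epsilon\varpi^{-1}\operatorname{div}(s\varpi\nabla\,\cdot\,)$.

We show that there is a $T$ such that

$$E\|x_T\|^{p/2}\le\tfrac14\qquad\text{whenever }h\in\mathcal H,\ \bar\tau=0,\ \|x_0\|=1.\tag{4.11}$$

All constants in the proof of (4.11) are independent of $h$ and $T$. By Itô's formula, there is a $C_1\geq0$ such that $e^{-C_1t}\|x_t\|^j$ is a supermartingale for $j=-1,1,p$. Put $b=2C_1+2$, and let $\varsigma$ be the exit time from

$$\Omega=\{z:\ e^{-bT}<\|z\|<e^{bT}\}.$$

The maximal inequality gives $P(\varsigma\le T)\le2e^{(C_1-b)T}$. By the Schwarz inequality,

$$E(\|x_T\|^{p/2};\ \varsigma\le T)\le\sqrt2\,e^{-T}.\tag{4.12}$$

The function $u(t,z)=E_z(\|x_t\|^{p/2};\ t<\varsigma)$ solves $\varpi\,\partial_tu=\epsilon\operatorname{div}(s\varpi\nabla u)$ in $\Omega$, with zero boundary values. Hardy's inequality, applied along each ray, gives

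$$\int_\Omega\|\nabla u\|^2\|z\|^{2-p-k}dz\ge\frac{p^2}4\int_\Omega u^2\|z\|^{-p-k}dz .$$

The weights $s\varpi$ and $\varpi$ are comparable to the two powers displayed. This uses only the size of $h$, so its local minima play no part. Consequently

$$\frac d{dt}\int_\Omega u^2\varpi=-2\epsilon\int_\Omega s\varpi\|\nabla u\|^2\le-\kappa\int_\Omega u^2\varpi .$$

At $t=0$ the integral is at most $C\int_\Omega\|z\|^{-k}dz\le CT$. Hence $\int_\Omega u^2\varpi\le CTe^{-\kappa t}$.

On $\{\frac12<\|z\|<2\}\times(T-1,T]$ the equation is uniformly parabolic with bounded coefficients. The local boundedness theorem [1] bounds a solution at interior points of the top of such a cylinder by a constant times its $L^2$ norm on the cylinder. So $u(T,z)\le C\sqrt T\,e^{-\kappa T}$ for $\|z\|=1$. Together with (4.12), this proves (4.11) for large $T$.

*Step 5. Proof of* i). Here we use (4.1)-(4.3) with $r_n\equiv1$. Put $t_n=a_1+\dots+a_{n-1}$. For even $m$, expansion of $\|Z_{n+1}\|^m$ gives

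$$E_n(\|Z_{n+1}\|^m+\omega_{n+1}^m)\le(1+Ca_n)(\|Z_n\|^m+\omega_n^m).$$

By iteration and Jensen's inequality, for every $m>0$ and $T'>0$,

$$E_n\|Z_{n'}\|^m\le C_{m,T'}(\|Z_n\|+\omega_n)^m\qquad(0\le t_{n'}-t_n\le T').\tag{4.13}$$

We also need the following approximation.

> (A) Let $n_j\to\infty$ and $\rho_j>0$. Suppose that $f_{\rho_j}\to h$ in $\mathcal H$ and that $Z_{n_j}/\rho_j\to x_0$ in law. Suppose that $\tau_n/\rho_j\to\bar\tau$ and $\delta_n/(a_n\rho_j)\to0$, uniformly on each range $0\le t_n-t_{n_j}\le T'$. If $t_{n_j'}-t_{n_j}\to T$, then $Z_{n_j'}/\rho_j$ converges in law to $x_T$ of (4.10).

This is an instance of [4, Chapter 7, Theorem 4.1]. That theorem gives weak convergence to the solution of a well-posed martingale problem under two conditions, both required up to the exit from each ball. The accumulated conditional means and covariances of the increments must approach the time integrals of the coefficients; this is (4.1) and (4.2). The largest increments must vanish in mean square; this follows from (4.3) with $m=4$, because $\sum a_n^2\to0$ over the ranges considered.

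Take $T$ from (4.11), and let $n'$ be the first index with $t_{n'}\ge t_n+T$. We claim that for some $j$ and all $n\ge j$,

$$E_n\|Z_{n'}\|^{p/2}\le\tfrac12\|Z_n\|^{p/2}\qquad\text{on }\{\|Z_n\|\ge j\omega_n\}.\tag{4.14}$$

Suppose not. For each $j$ there are then an index $n_j\ge j$ and an event $\Lambda_j\in\mathcal F_{n_j}$ of positive probability on which $\|Z_{n_j}\|\ge j\omega_{n_j}$ and the inequality fails. Shrinking $\Lambda_j$, we may assume that $\|Z_{n_j}-z_j\|\le\|z_j\|/j$ on it, for a nonrandom $z_j\ne0$.

Put $\rho_j=\|z_j\|$, and pass to a subsequence along which $f_{\rho_j}$ and $z_j/\rho_j$ converge. Relations (4.1)-(4.3) remain valid for $n\ge n_j$ under $P(\cdot\mid\Lambda_j)$. So (A) applies with $\bar\tau=0$, and (4.13) provides uniform integrability. In the limit $E\|x_T\|^{p/2}\ge\frac12$, contrary to (4.11).

From (4.13) and (4.14), for large $n$,

$$E\|Z_{n'}\|^{p/2}\le\tfrac12E\|Z_n\|^{p/2}+C\omega_n^{p/2}.$$

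Let $\rho_n$ be any positive sequence with $\rho_{n+1}/\rho_n=1+o(a_n)$, so that $\rho_{n'}/\rho_n\to1$. Iterate the last inequality along $n,n',n'',\dots$, and use (4.13) for the indices in between. This yields

$$\limsup E\|Z_n/\rho_n\|^{p/2}\le C\limsup(\omega_n/\rho_n)^{p/2}.\tag{4.15}$$

The choice $\rho_n=r_n$ proves i).

*Step 6. Proof of* ii). Take $q=p$ in Step 2 and put $V_n=u_n^-(\zeta_n)\ge0$. When $\|\zeta_n\|\ge2w_n$ and $n$ is large, the negative term in (4.8) absorbs the error $O(a_nn^{-\eta}N_nu_n^-)$ in (4.4). When $\|\zeta_n\|\le2w_n$, both terms are $O(a_nw_n^p)$. With (4.7) we get, for large $n$,

$$E_nV_{n+1}\le V_n+Ca_nw_n^p+b_n,\qquad\sum b_n<\infty.$$

A nonnegative adapted sequence whose conditional mean increments have a summable upper bound converges almost surely, by Robbins and Siegmund [11]. So $V_n$ converges.

Since $\sum a_n=\infty$ and $w_n$ is eventually monotone, $w_n\to0$. Therefore $\phi_-(x;w_n)$ tends uniformly to the strictly increasing function $\int_0^xs^{p-1}(1+s)^{-K}ds$. It follows that $\|\zeta_n\|$ converges almost surely in $[0,\infty]$. By i), the limit is zero. ∎

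The next theorem makes (1.4) precise.

**Theorem 4.2 :** Assume 2.2-3.3 and $p>0$. Suppose that $\delta_n=o(a_n\tau_n)$, $\tau_n/\omega_n\to1$ and $\omega_{n+1}/\omega_n=1-o(a_n)$. Let $\tau=\lim\tau_n$.

i) If $\tau>0$, then $X_n-\theta_n$ converges in law to the density proportional to $(\tau^2+\|M(z)\|^2)^{-(p+k)/2}$.

ii) If $\tau=0$, then $\sqrt p\,D(0)(X_n-\theta_n)/\tau_n$ converges in law to the $k$-variate Student distribution with $p$ degrees of freedom and identity scale matrix.

**Proof :** We have $f_{\omega_n}\to h$ in $\mathcal H$, where $h=f_\tau$ in case i) and $h(z)=\frac12\|D(0)z\|^2$ in case ii). Let $P_T$ be the transition kernel of (4.10) with this $h$ and $\bar\tau=1$.

This diffusion is nondegenerate and does not explode. It is symmetric with respect to the density $(1+2h)^{-(p+k)/2}$, which is integrable because $p>0$. Let $\pi$ be the corresponding probability law. By the ergodic theorem for nondegenerate diffusions with an invariant law [8, Chapter 4], $P_T(z,\cdot)\to\pi$ as $T\to\infty$. The convergence is uniform on compact sets, since interior parabolic estimates make the functions $P_T\varphi$, $T\ge1$, locally equicontinuous for bounded $\varphi$.

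By (4.15) with $\rho_n=\omega_n$, the laws of $Z_n/\omega_n$ are tight. Let $\mu$ be their limit along a subsequence $n_j'$. Given $T$, choose $n_j$ with $t_{n_j'}-t_{n_j}\to T$. Pass to a further subsequence along which the law of $Z_{n_j}/\omega_{n_j}$ tends to some $\mu_T$.

By (A), $\mu=\mu_TP_T$. The laws $\mu_T$ form a tight family, so letting $T\to\infty$ gives $\mu=\pi$. A linear change of variable gives the two statements. ∎

**Corollary 4.3 :** Assume 2.2-3.2. In i) and ii), let the errors be Gaussian, let $Y_n$ be the mean of $m_n$ observations, let $\delta_n=O(a_n\tau_n)$, and let $\mu>0$.

i) If $\beta=1$ and $m_n\asymp(\log n)^\mu$, then $X_n-\theta_n\to0$ almost surely if and only if $\mu p>2$.

ii) If $\beta<1$ and $m_n\asymp n^\mu$, then $X_n-\theta_n\to0$ almost surely if and only if $\mu p>2(1-\beta)$. In that case

$$X_n-\theta_n=o\big(n^{-\mu/2+(1-\beta)/p}(\log n)^s\big)\quad\text{almost surely}$$

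if and only if $s>1/p$.

iii) Let $\beta=1$ and $p>0$, let $n\delta_n$ be regular, and let $\tau_n=O(n\delta_n)$. Then $X_n-\theta_n\to0$ almost surely for every drift with $\|v_n\|\le\delta_n$ if and only if $\sum n^{p-1}\delta_n^p<\infty$.

**Proof :** Apply Theorem 4.1 with $\omega_n$ equal, for large $n$, to $(\log n)^{-\mu/2}$, $n^{-\mu/2}$ and $n\delta_n$ respectively. Take $r_n\equiv1$ for convergence, and take $r_n$ to be the displayed sequence for the rate. When $p\le0$, use Theorem 4.1 iii) with $q$ small. ∎

In ii), the first $n$ steps use $N\asymp n^{1+\mu}$ observations. The exponent of $1/N$ in the rate therefore approaches the parametric value $1/2$ as $\mu$ grows. Part iii) shows that the condition $\sum\delta_n<\infty$ of [13] coincides with the exact condition when $p=1$. It is stronger than needed when $p>1$, and insufficient when $p<1$.

The results have the following limits. With a single observation for $Y_n$, these widths do not give convergence; for $p>0$ and negligible drift one obtains the limit law of Theorem 4.2 i). The isotropy in 3.2 is used in both (4.5) and Step 4. The test is free of $M$, but the time needed to leave a false minimum is not, and we have not estimated it. Finally, Theorem 4.1 leaves one case undecided, namely $\beta=1$ and $p\le0$ with $\omega_n$ decreasing faster than every power of $1/\log n$.
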